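# Minimax estimation of the unseen support of a probability mass function with few modes

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ independent draws from a probability mass function (pmf) whose support is an unknown subset of the line, and which has at most $d$ modes along that support. We study two problems: predicting the number of distinct values in $m$ draws, and estimating the size of the support when every positive probability is at least $1/m$. Put $N=n^2/m$. For large $n$, all $m\ge n\log^2n$ and all $d\ge1$, we show that in both problems the minimax root mean squared error, divided by $m$, has exact order
$$\min\Big\{1,\ \frac1{\sqrt N}+\frac{d}{N\log(e+d^2/N)}\Big\}.$$
Without a shape constraint, neither problem has a consistent solution in this range. When $m/n\to\infty$ and $d=o(\sqrt N)$, we also find the sharp constants, and they are the same as for the class of uniform pmfs. For $m\ge n\log^2n$ and supports of size at most $m$, we determine when the whole list of sorted probabilities can be estimated consistently. Finally, under Poisson sampling, we give confidence bands whose lower limit is valid for every pmf.

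## 1 Introduction

A sample from a large discrete population usually misses most of its members. Two classical questions are how many distinct values a larger sample would contain, and how many values there are altogether; see Good and Toulmin (1956) and Efron and Thisted (1976). We ask how much a qualitative shape constraint helps in answering them.

Our model comes from Balabdaoui and Jankowski (2016), who study the maximum likelihood estimator (MLE) of a pmf that is unimodal along an unknown and arbitrarily spaced support. An example is a capture–recapture experiment in which individuals have distinct values of a covariate, such as body length, and catchability first rises and then falls with the covariate. They estimate the support by the observed values, and find in simulations that little is lost by doing so. They also show that, at a fixed strictly unimodal pmf, the MLE has the same limit law as the empirical pmf. Both findings concern samples that cover most of the mass. We consider the opposite regime, in which almost every observation may be a singleton. The MLE puts no mass outside the sample, so a different estimator is needed. In this regime the gain from the constraint turns out to be very large.

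Without assumptions, the number of distinct values in $m$ draws can be predicted with error $o(m)$ exactly when $m=o(n\log n)$ (Orlitsky et al., 2016; see also Valiant and Valiant, 2016). Sharper rates inside this range are given by Polyanskiy and Wu (2019) and Eriksson (2026). The same threshold governs the support size when all probabilities are at least $1/m$ (Valiant and Valiant, 2011; Wu and Yang, 2019). At the other extreme, for a uniform pmf on an unknown set, it is classical that $n\gg\sqrt m$ observations suffice (Darroch, 1958; Harris, 1968).

Known ways of passing the $n\log n$ barrier for non-uniform populations use quantitative information. Examples are a power-law tail (Favaro and Naulet, 2023), a parametric or smooth dependence on a covariate (Huggins, 1989; Chen and Lloyd, 2000), and access to the probabilities of the sampled points (Canonne and Rubinfeld, 2014). When those probabilities are known up to a factor of two, Eden et al. (2021) show that error $\varepsilon m$ in the support size takes $m^{1-\Theta(1/\log(1/\varepsilon))}$ observations. Shape constraints have been used on a known domain, where the empty cells are visible (Batu et al., 2004; Daskalakis et al., 2013; Rubinfeld and Vasilyan, 2020). They have also been placed on the distribution of abundances (Durot et al., 2015; Balabdaoui and Kulagina, 2020), which is a different model that makes no use of the labels.

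Here we assume only that the pmf has at most $d$ modes along its unknown support. For $m\ge n\log^2n$, we find the minimax rate of both problems up to universal constants, for every $d$. In this range, consistency is possible if and only if
$$n\gg\sqrt{dm/\log(ed)},$$
and the same threshold applies to the sorted probabilities of a pmf with at most $m$ atoms. If $m/n\to\infty$ and $d=o(n/\sqrt m)$, the minimax risks are asymptotically equal, constants included, to those over uniform pmfs. In this sense unimodality is worth as much as uniformity.

The starting point is a remark of Balabdaoui and Jankowski (2016, Section 2.1.2): deleting support points preserves unimodality. The probabilities of the observed points therefore inherit the shape of the pmf, and neighbouring observed points can stand in for further sampling of a single point. The logarithm in the rate comes from polynomial approximation and moment matching, in the tradition of Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). Han et al. (2020) combine these methods with local averaging, and Collier et al. (2020) combine them with sparse priors. Our upper bound needs approximation in total variation, applied on a sequence of block lengths.

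Section 2 defines the model and an explicit estimator. Section 3 gives the minimax rates and the threshold for consistency, and Section 4 gives the sharp constants. Section 5 treats confidence bands and misspecification. The proofs are in the Appendices.

## 2 Estimation from the ordered sample

### 2.1 Distributions with at most $d$ modes

Let $p$ be a pmf with countable support $S\subset\mathbb R$. We call $p$ unimodal on $S'\subset S$ if $p(s')\ge\min\{p(s),p(s'')\}$ whenever $s<s'<s''$ are in $S'$. For $d\ge1$, let $\mathcal U^d$ be the class of pmfs for which the line can be cut into at most $d$ intervals, with $p$ unimodal on the part of $S$ in each interval. The support is not specified, so $\mathcal U^1$ contains the model of Balabdaoui and Jankowski (2016). We write $\mathcal U^0\subset\mathcal U^1$ for the uniform pmfs on finite subsets of $\mathbb R$.

If $d\geq1$, $p\in\mathcal U^d$, $z_1<\dots<z_J$ are in $S$, and $y>0$, then
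$$\{j:p(z_j)\ge y\}\ \text{ is a union of at most $d$ intervals of integers.}\tag{2.1}$$
The upper bounds use no other property of the class.

Throughout, $\|Z\|=(EZ^2)^{1/2}$. The letters $c$ and $C$ denote positive universal constants whose values may change.

### 2.2 The unseen part of the support

Let $X_1,X_2,\dots$ be independent with pmf $p$, and let $K_m$ be the number of distinct values among $X_1,\dots,X_m$. For integers $m\ge n$, define
$$R^{\rm pred}_d=\inf_{\widehat K}\sup_{p\in\mathcal U^d}\frac{\|\widehat K-K_m\|}{m},\qquad 
R^{\rm supp}_d=\inf_{\widehat K}\sup_{p\in\mathcal U^d,\ \inf_Sp\ge1/m}\frac{\big\|\widehat K-|S|\big\|}{m}.$$
The infima are over all estimators, possibly randomized, based on $X_1,\dots,X_n$. Since $K_n$ is observed, predicting $K_m$ is the same as predicting the number of new values.

It is convenient to let $X_1,X_2,\dots$ arrive at the points of an independent Poisson process of rate one. The number of distinct values seen by time $u$ has mean
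$$\kappa(u)=\sum_{s\in S}\big(1-e^{-up(s)}\big)$$
and variance at most $u$. At time $m$, it differs from $K_m$ by no more than the number of arrivals differs from $m$. Hence
$$\|K_m-\kappa(m)\|\le2\sqrt m.\tag{2.2}$$

The estimators in Sections 3 and 4 use only arrivals up to time $n-n^{2/3}$. There are more than $n$ of these with probability at most $\exp(-n^{1/3}/2)$, and in that case we return an arbitrary admissible value. Estimators of $K_m$ and $|S|$ can be truncated to $[0,m]$. This event therefore has a negligible effect on all the risks below, and we do not mention it again.

### 2.3 The sign estimator

Fix $\nu>0$. Let $S_\nu=\{z_1<\dots<z_J\}$ be the values seen by time $\nu$, and let $Y_1,\dots,Y_J$ be their counts. Note that $EJ\le\nu$. For integers $T\ge0$, put
$$\lambda_j=\nu p(z_j),\qquad a_j=e^{-\lambda_j},\qquad\theta_T=\sum_{j=1}^Ja_j^T.$$
Points enter $S_\nu$ independently, with probabilities $1-e^{-\nu p(s)}$. If $\nu p(s)\ge\lambda_*\ge0$ on $S$, it follows that
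$$E\theta_T=\Delta_T:=\kappa((T+1)\nu)-\kappa(T\nu),\qquad\|\theta_T-\Delta_T\|\le\sqrt\nu\,e^{-T\lambda_*}.\tag{2.3}$$
Since $\kappa(t\nu)=\sum_{T<t}\Delta_T$ and $|S|=\sum_{T\ge0}\Delta_T$, it is enough to estimate the $\theta_T$.

Given $S_\nu$, the counts are independent zero-truncated Poisson variables. The signs $\xi_j=(-1)^{Y_j+1}$ satisfy
$$E[\xi_j\mid S_\nu]=\frac{e^{-\lambda_j}-e^{-2\lambda_j}}{1-e^{-\lambda_j}}=a_j.\tag{2.4}$$
This is a standard example of an unreasonable unbiased estimator; see Lehmann (1983). It is useful here because a product of $T$ neighbouring signs is bounded by one and, by (2.1), usually has mean close to $a_j^T$. For an integer $t\ge1$, define
$$\widehat\kappa_t=J+\sum_{T=1}^{t-1}\ \sum_{j=1}^{J-T+1}\xi_j\xi_{j+1}\cdots\xi_{j+T-1}.\tag{2.5}$$
For $t=2$, this is the estimator of Good and Toulmin (1956) for a doubled sample.

**Proposition 2.1.** *For every pmf, $E\widehat\kappa_t\le\kappa(t\nu)$. If $p\in\mathcal U^d$ with $d\ge1$, then*
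$$\frac{\|\widehat\kappa_t-\kappa(t\nu)\|}{t\nu}\le2\sqrt{\frac t\nu}+\frac{dt}{\nu}.$$

The estimator has no tuning parameter, and uses neither the number of modes nor their locations.

## 3 Minimax rates

Put
$$N=\frac{n^2}m,\qquad L=\log\Big(e+\frac{d^2}N\Big),\qquad\rho=\min\Big\{1,\ \frac1{\sqrt N}+\frac d{NL}\Big\}.\tag{3.6}$$
When the probabilities are of order $1/m$, the expected number of ties in the sample is of order $N$. Thus $N$ is the effective sample size.

**Theorem 3.1.** *There are universal constants $c,C,n_0>0$ such that, for all $n\ge n_0$, $m\ge n\log^2n$ and $d\ge1$,*
$$c\rho\le R^{\rm pred}_d\le C\rho\qquad\text{and}\qquad c\rho\le R^{\rm supp}_d\le C\rho.$$

Up to order $\sqrt N$, additional modes do not change the rate, and the sign estimator is rate optimal. In particular, a unimodal support is counted with error $\varepsilon m$ from a sample of order $\sqrt m/\varepsilon$, provided that this sample size is in the range of the theorem.

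For larger $d$, the bound in Proposition 2.1 is too large by the factor $L$. Pooling $w$ neighbouring points to estimate $\sum_jf(\lambda_j)$ causes a bias of order $dw$ times the total variation of $f$. We therefore split $e^{-T\lambda}$ into a main term, which can be estimated on blocks of length about $T/L$, and corrections that need successively longer blocks. The total variations of the corrections decrease faster than the block lengths increase. The resulting estimator depends on $d$ through $L$.

We do not determine the rate when $m<n\log^2n$ and $d$ is of larger order than $\sqrt N$.

### 3.1 Consistency

The threshold given by Theorem 3.1 also applies to the pmf itself, up to relabelling. Let $p^\downarrow$ list the probabilities in decreasing order, padded with zeros, and set
$$R^{\rm sort}_d=\inf_{\widehat p}\sup_{p\in\mathcal U^d,\ |S|\le m}E\sum_i|\widehat p^{\,\downarrow}_i-p^\downarrow_i|,$$
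where $\widehat p$ is a pmf computed from $X_1,\dots,X_n$. No lower bound on the probabilities is imposed here.

**Theorem 3.2.** *Let $n\to\infty$, with $d=d_n\ge1$ and $m=m_n\ge n\log^2n$. Each of $R^{\rm pred}_d$, $R^{\rm supp}_d$ and $R^{\rm sort}_d$ tends to zero if and only if*
$$\frac{n^2\log(ed)}{dm}\to\infty.\tag{3.7}$$
*Under (3.7), the entropy $-\sum_sp(s)\log p(s)$ can also be estimated with mean absolute error tending to zero, uniformly over $p\in\mathcal U^d$ with $|S|\le m$.*

For example, with $d\asymp n^\beta$ modes and $0<\beta<1$, the prediction horizon is $n^{2-\beta}\log n$.

## 4 Sharp asymptotics

Let $g(x)=(1-e^{-x})/x$, and define
$$\gamma=2\max_{x>0}x\,g'(x)^2=2\max_{x>0}\frac{\{1-(1+x)e^{-x}\}^2}{x^3}\approx0.143.$$

**Theorem 4.1.** *Let $n\to\infty$, with $m/n\to\infty$, $d\ge1$ and $d^2m/n^2\to0$. Then*
$$R^{\rm pred}_d\sim R^{\rm pred}_0\sim\frac{\sqrt{\gamma m}}n\qquad\text{and}\qquad R^{\rm supp}_d\sim R^{\rm supp}_0\sim\frac{\sqrt{2m}}n.$$

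The second statement says that the minimax mean squared error for $|S|$ is asymptotic to $2m^3/n^2$. This is the classical variance for a sparsely sampled population of $m$ equally catchable individuals. Equal catchability can therefore be replaced by unimodal catchability at no first-order cost in worst-case risk. No smoothness is needed, and no bound on the ratio of the largest probability to the smallest.

The order of the restriction on $d$ cannot be improved. If $m\ge n\log^2n$, $N\to\infty$ and $d^2/N\to\infty$, then Theorem 3.1 shows that both risks are of larger order than $N^{-1/2}$.

The constant $\gamma$ is attained by a symmetrized form of (2.5), in which each product of consecutive signs is replaced by an average over all subsets of a longer block. For the support size we add a small tail correction. Both estimators are given in Appendix A.3.

## 5 Confidence bands and misspecification

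By Proposition 2.1, a wrong shape assumption can bias the sign estimator only downwards. This gives lower confidence limits for every pmf. It also shows how to choose among several orderings of the labels: take the largest estimate.

In this section the labels may lie in any set, and the data are the arrivals up to a time $\nu\ge1$. Let $\mathcal O$ be a nonempty family of total orders of $S_\nu$. It may depend on $S_\nu$, but not otherwise on the data. Let $\widehat\kappa^*_t$ be the maximum of (2.5) over these orders. Let $d^*\ge1$ be the least number of unimodal pieces into which $(p(z_j))_j$ can be cut under some order in $\mathcal O$. For $\alpha\in(0,1)$, put $y=\log(4\nu/\alpha)$ and
$$h_t=\sqrt{2t^3J(y+\log|\mathcal O|)}+t\sqrt{2\nu y}+ty.$$

**Proposition 5.1.** *For every pmf, with probability at least $1-\alpha$,*
$$\widehat\kappa^*_t-h_t\ \le\ \kappa(t\nu)\ \le\ \widehat\kappa^*_t+h_t+d^*t^2\qquad\text{for all integers }1\le t\le\nu.$$

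The lower limit is computed from the data alone, and is also a lower limit for $|S|$. With the natural order and $p\in\mathcal U^d$, we may replace $d^*$ by $d$.

For an example with an unknown order, let $S\subset\mathbb R^k$ and $p(s)=f(\langle\beta,s\rangle)$ on $S$, where $f$ is unimodal and $f$, $\beta$ and $S$ are all unknown. Let $\mathcal O$ consist of the orders given by linear functions that have no ties on $S_\nu$. These correspond to the cells of an arrangement of at most $\binom J2$ hyperplanes, so $|\mathcal O|\le J^{2k}$ for $J\ge1$. A small perturbation of $\beta$ shows that $d^*=1$. For fixed $\alpha$, the band at $m=t\nu$ therefore has width $o_P(m)$ whenever $\nu\to\infty$ and $m=o(\nu^2/(k\log\nu))$.

# Appendices

## A Proofs and technical details

We write $E'$ for expectation given $S_\nu$. Hoeffding's lemma and the Bernstein and Efron–Stein inequalities are used in the forms given by Boucheron et al. (2013).

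### A.1 Proofs from Sections 2 and 5

The variable
$$\Theta_t=\sum_{T<t}\theta_T=\sum_{s\in S}1\{s\in S_\nu\}\sum_{T<t}e^{-T\nu p(s)}$$
is a sum of independent terms in $[0,t]$. It has mean $\kappa(t\nu)$ and variance at most $t^2\nu$.

**Lemma A.1.** *Enumerate $S_\nu$ in an order that depends only on $S_\nu$. If $(\lambda_j)$ can be cut into $d\geq 1$ unimodal pieces, then, for all real $\eta$,*
$$\Theta_t-dt^2\le E'\widehat\kappa_t\le\Theta_t,\qquad E'\exp\{\eta(\widehat\kappa_t-E'\widehat\kappa_t)\}\le\exp(\eta^2t^3J/2).$$

*Proof.* By (2.4), the product in (2.5) has conditional mean $a_j\cdots a_{j+T-1}$. This is at most $T^{-1}(a_j^T+\dots+a_{j+T-1}^T)$, by the inequality of arithmetic and geometric means. Its sum over $j$ is therefore at most $\theta_T$.

In the other direction,
$$a_j\cdots a_{j+T-1}\ge\int_0^11\{a_i^T>v\text{ for all }j\le i<j+T\}\,dv.$$
By (2.1), the set $\{i:a_i^T>v\}$ is a union of at most $d+1$ intervals. An interval with $r$ elements contains at least $r-(T-1)$ windows of length $T$. The sum over $j$ is thus at least $\theta_T-(d+1)(T-1)$. Summing over $T$ proves the first claim.

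For the second, put $\xi_j=0$ for $j>J$ and $V_j=1+\sum_{T=1}^{t-1}\xi_j\cdots\xi_{j+T-1}$. Then $\widehat\kappa_t=\sum_{j\le J}V_j$ and $|V_j|\le t$. Within each residue class modulo $t$, the $V_j$ are conditionally independent. Hölder's inequality over the $t$ classes and Hoeffding's lemma bound the moment generating function by
$$\prod_{j\le J}\big(E'e^{t\eta(V_j-E'V_j)}\big)^{1/t}\le\exp(\eta^2t^3J/2).\qquad\square$$

*Proof of Proposition 2.1.* Every finite sequence can be cut into finitely many unimodal pieces, so $E\widehat\kappa_t\le E\Theta_t$ for every pmf. Lemma A.1 also bounds the conditional variance by $t^3J$. For $p\in\mathcal U^d$, the triangle inequality gives $\|\widehat\kappa_t-\kappa(t\nu)\|\le\sqrt{t^3\nu}+dt^2+t\sqrt\nu$. $\square$

*Proof of Proposition 5.1.* Fix $t$. By Lemma A.1 and a union bound given $S_\nu$, with probability at least $1-2e^{-y}$,
$$|\widehat\kappa_t-E'\widehat\kappa_t|\le\sqrt{2t^3J(y+\log|\mathcal O|)}$$
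for every order in $\mathcal O$. By Bernstein's inequality, $|\Theta_t-\kappa(t\nu)|\le t\sqrt{2\nu y}+ty$ with probability at least $1-2e^{-y}$. Moreover, $E'\widehat\kappa_t\le\Theta_t$ for every order, and $E'\widehat\kappa_t\ge\Theta_t-d^*t^2$ for at least one. A union bound over $t\le\nu$ completes the proof. $\square$

### A.2 The upper bound in Theorem 3.1

Suppose that $p\in\mathcal U^d$ and $\nu p(s)\ge\lambda_*\ge0$ on $S$. For a continuously differentiable $f$ that vanishes at infinity, put $V(f)=\int_{\lambda_*}^\infty|f'|$. The *$w$-blocks* are the sets $\{(i-1)w+1,\dots,iw\}$ with $1\le i\le\lfloor J/w\rfloor$.

**Lemma A.2.** *For each $w$-block $B$, let $\lambda_B$ lie between $\min_{j\in B}\lambda_j$ and $\max_{j\in B}\lambda_j$. Then*
$$\Big|w\sum_Bf(\lambda_B)-\sum_{j=1}^Jf(\lambda_j)\Big|\le3dwV(f).$$

*Proof.* A block contributes at most $w$ times the integral of $|f'|$ over $(\min_B\lambda_j,\max_B\lambda_j]$. By (2.1), each number lies in at most $2d$ of these ranges. Fewer than $w$ indices belong to no block, and each contributes at most $V(f)$. $\square$

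**Proposition A.3.** *For all integers $T\ge0$ and $\ell\ge1$, there is an estimator $\widehat\Delta_T$, computed from $T,\ell,\lambda_*$ and the arrivals up to time $2\nu$, such that*
$$\|\widehat\Delta_T-\Delta_T\|\le Ce^{-T\lambda_*/2}\Big\{4^\ell\sqrt{(T+1)\nu}+d\Big(1+\frac T\ell\Big)\Big\}.$$

*Proof.* For $T=0$, use $J$. Let $T\ge1$ and $\sigma=e^{-T\lambda_*/2}$. By (2.3) and $EJ\le\nu$, it suffices to estimate $\theta_T$, given $S_\nu$, with bias at most $C\sigma d(1+T/\ell)$ and standard deviation at most $C\sigma4^\ell\sqrt{TJ}$.

For a $w$-block $B$, let $Z_B$ count the arrivals during $(\nu,2\nu]$ at the points $z_j$, $j\in B$. Given $S_\nu$, these are independent Poisson variables with means $\sum_{j\in B}\lambda_j$.

Call $f$ *$(w,A)$-estimable* if $f(\lambda)=E\,\zeta(Z)$ for $Z\sim{\rm Poi}(w\lambda)$ and all $\lambda\geq0$, where $|\zeta|\le A$. For such an $f$ vanishing at infinity, Lemma A.2 shows that $w\sum_B\zeta(Z_B)$ estimates $\sum_jf(\lambda_j)$ with
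$$|\text{bias}|\le3dwV(f),\qquad\text{standard deviation}\le A\sqrt{wJ}.\tag{A-8}$$
A $(w,A)$-estimable function is also $(2w,A)$-estimable: replace $\zeta(k)$ by $E\,\zeta({\rm Bin}(k,1/2))$.

Suppose first that $\sigma\le1/\ell$. Take $w=T$ and $\zeta=1_{\{0\}}$, so that $f(\lambda)=e^{-T\lambda}$ and $V(f)=\sigma^2$. The bias is at most $3dT\sigma^2\le3\sigma dT/\ell$. Since $P(Z_B=0\mid S_\nu)\le\sigma^2$, the variance is at most $TJ\sigma^2$, as required.

Suppose now that $\sigma>1/\ell$. Put $w_0=\lceil T/(\sigma\ell)\rceil\le T$ and $w_i=2^iw_0$. Let $I$ be the first index with $w_I\ge T$, so that $w_I<2T$. With $P_{r,\ell}$ from Lemma B.1, define
$$f_i(\lambda)=P_{T/w_i,\ell}(w_i\lambda)\quad(i<I),\qquad f_I(\lambda)=e^{-T\lambda}.$$
Each $f_i$ is $(w_i,3^\ell)$-estimable; for $f_I$, use $\zeta(k)=(1-T/w_I)^k$. By Lemma B.1,
$$V(f_i-f_I)\le C\Big(\frac T{w_i\ell}\Big)^2\le C\sigma^24^{-i},\qquad V(f_I)=\sigma^2.$$

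We now telescope, as in multilevel Monte Carlo (Giles, 2008). With $f_{-1}=0$, the differences $f_i-f_{i-1}$, $0\le i\le I$, sum to $e^{-T\lambda}$. The $i$th difference is $(w_i,2\cdot3^\ell)$-estimable, and $V(f_i-f_{i-1})\le C\sigma^24^{-i}$. Estimate it on $w_i$-blocks, and add the estimates. By (A-8), the total bias is at most
$$Cd\sigma^2\sum_iw_i4^{-i}\le Cd\sigma^2w_0\le C\sigma d(1+T/\ell).$$
By Minkowski's inequality, the standard deviation is at most $C3^\ell\sqrt{TJ}$. Since $3^\ell\le\sigma\ell3^\ell\le C\sigma4^\ell$, the result follows. $\square$

*Proof of the upper bound.* Both risks are at most one. If $N<1$, then $\rho=1$. If $N\ge1$, then $L\le2\log(ed)$. If also $d\ge n$, then $N\le n/\log^2n$ gives
$$\frac d{NL}\ge\frac n{2N\log(en)}\ge1\tag{A-9}$$
for large $n$, and again $\rho=1$. We may therefore assume that $\rho<1$, so that $N\ge1$, $d<n$ and $L\le C\log n$.

For real $u\ge n/3$, take $t=\lceil3u/n\rceil$ and $\nu=u/t\in[n/6,n/3]$. Apply Proposition A.3 with $\lambda_*=0$, and put $\widetilde\kappa(u)=\sum_{T<t}\widehat\Delta_T$. Summing the error bounds gives
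$$\frac{\|\widetilde\kappa(u)-\kappa(u)\|}u\le C\Big(\frac{4^\ell\sqrt u}n+\frac dn+\frac{du}{n^2\ell}\Big).\tag{A-10}$$
Choose $\ell=\lceil L/6\rceil$. Then
$$4^\ell\le4e^{L/4}\le Ce^{L/2}/L\le C(1+d/\sqrt N)/L.$$
Also $(\log n)/n\le1/(N\log n)\le C/(NL)$. Consequently,
$$\frac{4^\ell}{\sqrt N}+\frac{d\log n}n+\frac d{N\ell}\le C\rho.\tag{A-11}$$
Take $u=m$, and use (2.2) with $m^{-1/2}\le N^{-1/2}$. This gives $R_d^{\rm pred}\le C\rho$.

For the support size, keep these values of $t,\nu,\ell$ and take $\lambda_*=\nu/m=1/t$. The series $\sum_{T\ge0}\widehat\Delta_T$ converges almost surely and in mean square. It estimates $|S|$ with error at most
$$C\sum_{T\ge0}e^{-T/(2t)}\big\{4^\ell\sqrt{(T+1)\nu}+d(1+T/\ell)\big\}\le C\big(4^\ell t^{3/2}\sqrt\nu+dt+dt^2/\ell\big).$$
Divide by $m=t\nu$ and apply (A-11). $\square$

### A.3 The upper bounds in Theorem 4.1

Put $t=\lceil m/(n-n^{2/3})\rceil$ and $\nu=m/t$. Then $t\to\infty$, $\nu\sim n$ and $t/\nu\sim1/N$. Let $\delta=d/\sqrt N\to0$ and $w=\lceil t\delta^{-1/2}\rceil$. For prediction, take $\tau=t$ and $\lambda_*=0$. For the support size, take $\tau=\lceil t\delta^{-1/4}\rceil$ and $\lambda_*=1/t$. In both cases $\tau/w\to0$. All $o(1)$ terms below are uniform in $p$ and $S_\nu$.

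We estimate $\kappa(\tau\nu)$ by $J+\sum_BG_B$, where $B$ runs over the $w$-blocks and
$$G_B=w\sum_{T=1}^{\tau-1}U_{B,T},\qquad U_{B,T}=\binom wT^{-1}\sum_{A\subset B,\ |A|=T}\ \prod_{j\in A}\xi_j.$$
The mean $E'U_{B,T}$ lies between the smallest and largest values of $a_j^T$ on $B$. By Lemma A.2, the conditional bias for $\Theta_\tau$ is at most
$$3dw\sum_{T=1}^{\tau-1}e^{-T\lambda_*}\le3dwt=O\big(\delta^{1/2}m/\sqrt N\big).$$
By (2.3), $\|\Theta_\tau-\kappa(\tau\nu)\|\le(t+1)\sqrt\nu$. Both errors are $o(m/\sqrt N)$.

The $G_B$ are conditionally independent. Lemma B.2 bounds the conditional variance of $G_B$ by $v\phi(b)^2$, where
$$v=\sum_{j\in B}(1-a_j^2),\qquad1-b^2=\Big(1-\frac\tau w\Big)\frac{(v-1)_+}w,\qquad\phi(b)=\sum_{T=1}^{\tau-1}Tb^{T-1}\le\frac1{(1-b)^2}.$$

*Prediction.* Write $b=1-x/t$, so that $1-b^2\le2x/t$. Uniformly for bounded $x$,
$$t^{-2}\phi(b)\to\int_0^1ue^{-ux}\,du=-g'(x).$$
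For all $x$, we have $t^{-2}\phi(b)\le x^{-2}$. Hence $\sup_b(1-b^2)\phi(b)^2\le(\gamma+o(1))t^3$. Since $v\le1+(1+o(1))w(1-b^2)$ and $\phi(b)\le t^2$,
$$v\phi(b)^2\le t^4+(\gamma+o(1))wt^3=(\gamma+o(1))wt^3.$$
There are at most $J/w$ blocks, so the expected conditional variance is at most $(\gamma+o(1))\nu t^3\sim\gamma m^2/N$. The error in (2.2) is negligible, which proves the bound.

*Support size.* Now $v\ge w(1-e^{-2/t})\sim2w/t\to\infty$. Thus $1-b\ge(1-b^2)/2=(1+o(1))v/(2w)$, and
$$v\phi(b)^2\le(16+o(1))w^4/v^3\le(2+o(1))wt^3.$$
The expected conditional variance is at most $(2+o(1))m^2/N$.

It remains to estimate $|S|-\kappa(\tau\nu)$. Apply Proposition A.3 with $\nu/2$ in place of $\nu$, with $\ell=1$ and $\lambda_*=1/(2t)$, and sum over $T\ge2\tau$. Since $\tau/t\to\infty$, the error is at most
$$C\sum_{T\ge2\tau}e^{-T/(4t)}\big(\sqrt{T\nu}+dT\big)=o\big(t^{3/2}\sqrt\nu+dt^2\big)=o(m/\sqrt N).$$
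Adding the two estimators proves the bound. $\square$

### A.4 The lower bounds

We treat the targets $K_m$, $\kappa(m)$ and $|S|$ together. Let $\psi=g$ for the first two, and $\psi(x)=1/x$ for the third.

#### A.4.1 A random support

Fix $\nu>n$, $M\ge1$ and an integer $D\ge1$. Let $x_1,\dots,x_D\in(0,M]$ be random *levels*, which exceed one when the target is $|S|$. Given the levels, let $S$ be a Poisson process on $[0,D)$ with intensity $m/(Dx_i)$ on the *cell* $[i-1,i)$. Give each point in that cell the weight $q(s)=x_i/m$, and put
$$Q=\sum_sq(s),\qquad p=q/Q,\qquad\Psi=\frac1D\sum_{i=1}^D\psi(x_i)\in[0,1].$$
Each $s\in S$ receives an independent Poisson count with mean $\nu q(s)$. The data are the points with a positive count, together with their counts. Given the levels, the points of cell $i$ with count $j$ form independent Poisson processes with constant intensities
$$\frac\nu D\,e^{-\lambda}\frac{\lambda^{j-1}}{j!},\qquad\lambda=\frac{\nu x_i}m,\quad j\ge1.\tag{A-12}$$

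Given the levels, $Q$ has mean one and variance at most $M/m$. The total count has mean $\nu$ and variance at most $\nu(1+\nu M/m)$. Also, $\inf_Sp\ge1/m$ as soon as $0<Q\le\min_ix_i$.

Consider an estimator whose root mean squared error is at most $mR$ on some class of pmfs. Let $\mathcal E$ be the event that the total count is at least $n$ and that $p$ is in this class. On $\mathcal E$, arrange the observations in random order and keep the first $n$. Given $q$, these are independent draws from $p$. Apply the estimator, divide by $m$, and truncate to $[0,1]$. If the total count is below $n$, return zero. The resulting statistic $\widehat\Psi$ satisfies
$$\|(\widehat\Psi-\Psi)1_{\mathcal E}\|\le R+4\sqrt{M/m}.\tag{A-13}$$
Indeed, given the levels, $|S|/m$ and $m^{-1}\sum_s(1-e^{-mq(s)})$ have the respective means $\Psi$, and variances at most $1/m$. The second of these differs from $\kappa(m)/m$ by at most $\sum_s|q(s)-p(s)|=|Q-1|$. Together with (2.2), this gives (A-13).

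#### A.4.2 Uniform distributions

Take $D=1$, so that $p$ is uniform, and let $\nu=(1+\eta)n$ with $\eta>0$ fixed. Give the level $x$ a smooth prior density on a fixed interval $[x',x'']$, vanishing at the endpoints and with finite Fisher information $I_0$. Take $x'>1$ whenever the class requires $\inf_Sp\ge1/m$. Chebyshev's inequality gives $P(\mathcal E^c)=O(1/n)$. Hence $\|\widehat\Psi-\Psi\|\le R+O(n^{-1/2})$.

By (A-12), the Fisher information for $x$ is
$$I(x)=\frac\nu{x^2}\sum_{j\ge1}e^{-\lambda}\frac{\lambda^{j-1}}{j!}(j-1-\lambda)^2\le\frac\nu{x^2}\Big(\lambda^2+\frac\lambda2\Big)=\frac{\nu^2}{2mx}(1+2\lambda).$$
Here we separated $j=1$ and used $j!\ge2(j-1)!$ for $j\ge2$. The van Trees inequality (Gill and Levit, 1995) states that $\|\widehat\Psi-\psi(x)\|^2\ge\{E\psi'(x)\}^2/\{I_0+EI(x)\}$. Since $-\psi'$ is positive and decreasing,
$$\big(R+O(n^{-1/2})\big)^2\ge\frac{\psi'(x'')^2}{I_0+(1+\eta)^2(1+2\nu x''/m)N/(2x')}.\tag{A-14}$$

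In Theorem 4.1, $N\to\infty$ and $N/n\to0$. Therefore $\liminf NR^2\ge2x'\psi'(x'')^2/(1+\eta)^2$. Let $\eta\downarrow0$. For prediction, shrink $[x',x'']$ to a maximizer of $xg'(x)^2$. For the support size, shrink it to one from above. The limits are $\gamma$ and $2$. Since $\mathcal U^0\subset\mathcal U^d$, this completes the proof of Theorem 4.1. $\square$

For Theorem 3.1, we work from now on with the class $\{p\in\mathcal U^d:\inf_Sp\ge1/m\}$, for all three targets. Take $[x',x'']=[2,3]$ and $\eta=1$ in (A-14). Since $N\le n/\log^2n$, for large $n$ we obtain
$$R\ge c\min\{1,N^{-1/2}\}.\tag{A-15}$$

#### A.4.3 The cost of the modes

Let $d_0$ be a large universal constant. By (A-15), we may assume that $N\ge1$ and $d\ge d_0$. By (A-9) and the nesting of the classes, we may also assume that $d\le n$. With a large universal constant $C_1$, set
$$\nu=2n,\quad\ell=\lceil2L\rceil,\quad M=102\ell^2,\quad D=\lceil C_1N\ell\rceil,\quad\varepsilon=\min\Big\{\frac12,\frac d{2D}\Big\}.$$
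Write $\lambda_0=\nu M/m$ and $\omega=\nu/D$. Since $\ell\le C\log n$ and $m\ge n\log^2n$, there is a universal $\Lambda$, not depending on $C_1$, such that
$$\lambda_0\le\Lambda,\qquad\omega\lambda_0=4NM/D\le408\,\ell/C_1.\tag{A-16}$$

*Step 1: two priors.* Let $P$ be the best uniform approximation to $\psi$ on $[2,M]$ by a polynomial of degree at most $\ell$, and let $\delta$ be its error. Since $0\le\psi\le1/2$ there, $|P|\le1$. Markov's inequality for polynomials gives $|P'|\le2\ell^2/(M-2)\le0.02$. For both choices of $\psi$, we have $\psi(2)-\psi(3)\ge0.11$. Hence $2\delta\ge0.09$.

By the duality between best approximation and moment matching (see Wu and Yang, 2016), there are probability measures $\pi_0,\pi_1$ on $[2,M]$ whose moments agree up to order $\ell$, and for which $\int\psi\,d(\pi_1-\pi_0)=2\delta$. Under hypothesis $h\in\{0,1\}$, draw the levels independently. Each equals $M$ with probability $1-\varepsilon$, and is otherwise drawn from $\pi_h$.

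The two means of $\Psi$ differ by at least $0.09\varepsilon$. Its variance is at most $\varepsilon/D=2\varepsilon^2/\min\{D,d\}$. For large $C_1$ and $d_0$, it lies within $0.01\varepsilon$ of its mean with probability at least $0.99$.

Cut the line after each cell whose level is below $M$. On each resulting interval, $p$ is non-increasing. The number of cuts has mean and variance at most $d/2$, so it is at most $d-1$ with probability at least $1-2/d$. By (A-16) and Chebyshev's inequality, the probability that $Q>2$ or that the total count is below $n$ is $O(1/n)$. Thus $P(\mathcal E)\ge0.99$ under both hypotheses.

*Step 2: the data have similar laws.* Replace $j!$ by $(j-1)!$ in (A-12), and let $P_x$ be the resulting law of the data in one cell of level $x$. The actual data are recovered by keeping each point of count $j$ with probability $1/j$. The replacement can therefore only increase total variation distances.

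For Poisson processes with intensities $\mu,\mu',\mu_0$, the product of the likelihood ratios of $\mu$ and $\mu'$ to $\mu_0$ has expectation $\exp\int(\mu-\mu_0)(\mu'-\mu_0)/\mu_0$ under $\mu_0$. With $u=1-x/M$ and $u'=1-x'/M$, summing over $j$ gives
$$\int\frac{dP_x}{dP_M}\frac{dP_{x'}}{dP_M}\,dP_M=F(uu'),\qquad F(v)=\exp\{\omega(e^{\lambda_0v}-1)\}=\sum_{k\ge0}F_kv^k.$$
All the $F_k$ are nonnegative. By (A-16), $F(e)\le\exp(\omega\lambda_0e^{1+e\Lambda})\le e^{\ell/2}$ for large $C_1$.

Let $\overline P_h=(1-\varepsilon)P_M+\varepsilon\int P_x\,d\pi_h(x)$. We have $\overline P_0\ge P_M/2$ and $0\le u\le1$. The matching of moments gives
$$\chi^2(\overline P_1,\overline P_0)\le2\varepsilon^2\sum_kF_k\Big(\int u^k\,d(\pi_1-\pi_0)\Big)^2\le2\varepsilon^2\sum_{k>\ell}F_k\le2\varepsilon^2e^{-\ell}F(e)\le\frac N{2D^2}.$$
The last step uses $e^{-\ell/2}\le e^{-L}\le N/d^2$. The cells are independent, so the $\chi^2$ divergence for all $D$ cells is at most $e^{N/(2D)}-1\le1/4$. The total variation distance is thus at most $1/4$.

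*Step 3: conclusion.* Choose the hypothesis under which the mean of $\Psi$ is closer to $\widehat\Psi$. By Step 2, this test errs with probability at least $3/8$ under one of the hypotheses. Under that hypothesis, Step 1 shows that, with probability at least $1/3$, the event $\mathcal E$ occurs and $|\widehat\Psi-\Psi|\ge0.03\varepsilon$. Now (A-13), (A-16) and (A-15) give
$$c\varepsilon\le R+4\sqrt{\Lambda/\nu}\le CR.$$
Since $\varepsilon\ge c\min\{1,d/(NL)\}$, combining this with (A-15) gives $R\ge c\rho$. This completes the proof of Theorem 3.1. $\square$

### A.5 Proof of Theorem 3.2

We first check that $\rho\to0$ is equivalent to (3.7). If $\rho\to0$, then eventually $N\ge1$ and $L\le2\log(ed)$, which gives (3.7). Conversely, (3.7) implies $N\to\infty$. Along a subsequence with $d/N\to0$, clearly $\rho\to0$. Along a subsequence with $d/N$ bounded away from zero, $L\ge(1+o(1))\log(ed)$, and again $\rho\to0$. Theorem 3.1 now settles the first two risks.

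The functional $\kappa(m)/m$ takes values in $[0,1]$ and is 1-Lipschitz for the $\ell_1$ distance between sorted pmfs. Its plug-in estimator thus has mean squared error at most the sorted $\ell_1$ risk. The pmfs used in Appendix A.4 for Theorem 3.1 have at most $m$ atoms. Hence $R_d^{\rm sort}\ge c\rho^2$, and (3.7) is necessary.

For sufficiency, assume that $\rho\to0$. Put $A=\rho^{-1/2}\le N^{1/4}$ and
$$G_p(u)=\kappa(u)/u=\sum_sp(s)g(up(s)).$$
We define an estimator $\widehat G$ of $G_p$ on four ranges.

1. For $u<1/n$, put $\widehat G(u)=1$. The error is at most $u$.
2. For $1/n\le u\le n/3$, put $\widehat G(u)=u^{-1}\sum_j\{1-(1-3u/n)^{Y_j}\}$, using the counts at time $n/3$. This is unbiased. Each summand is $(3u/n)$-Lipschitz in the count and vanishes at zero, so the variance of $\widehat G(u)$ is at most $3/n$.
3. For $n/3<u\le Am$, put $\widehat G(u)=\widetilde\kappa(u)/u$, as in (A-10), with $\ell=\lceil L/6\rceil$.
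4. For $u>Am$, put $\widehat G(u)=0$. The error is at most $m/u$, since $|S|\le m$.

Integrating, and using $Am\le n^2$ and (A-11), we find
$$E\int_0^\infty|\widehat G-G_p|\frac{du}u\le C\Big(\frac{\log n}{\sqrt n}+4^\ell\sqrt{\frac AN}+\frac{d\log n}n+\frac{Ad}{N\ell}+\frac1A\Big)\le C\sqrt\rho.$$
Let $\widehat p$ minimize $\int|\widehat G-G_q|\,du/u$ over probability vectors $q$ of length $m$. The criterion is continuous on this compact set, because $|G_q(u)-G_{q'}(u)|\le\min\{u,m/u\}$. By the triangle inequality,
$$E\int_0^\infty|G_{\widehat p}-G_p|\,\frac{du}u\le C\sqrt\rho.\tag{A-17}$$

Let $F_p$ be the distribution function of $\log p(X_1)$. Then $G_p(e^{-y})=(F_p*k)(y)$, where $k$ is the density with distribution function $g(e^{-y})$. This is the density of $\log U-\log W$, for independent standard uniform and exponential variables $U$ and $W$. Its characteristic function $\Gamma(1-i\theta)/(1+i\theta)$ is smooth and has no zeros.

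Fix $\eta>0$. Choose a probability density $f$ with $\int|y|f(y)\,dy\le\eta$ whose Fourier transform is smooth and compactly supported. Dividing Fourier transforms gives $f=k*h$ with $h$ integrable. Since $\int|F-F*f|\le\eta$ for every distribution function $F$,
$$\int|F_{\widehat p}-F_p|\le2\eta+\int|h|\cdot\int_0^\infty|G_{\widehat p}-G_p|\,\frac{du}u.$$
By (A-17), and because $\eta$ is arbitrary, $E\int|F_{\widehat p}-F_p|\to0$ uniformly in $p$.

This integral is the Wasserstein distance between the two laws, and is the relative earthmover distance of Valiant and Valiant (2011). It bounds the difference of their means, which is the error in the entropy.

Finally, let $\chi(0)=0$, and let $\chi'(y)$ be the sign of $\#\{i:\widehat p^{\,\downarrow}_i>y\}-\#\{i:p^\downarrow_i>y\}$. Then
$$\sum_i|\widehat p^{\,\downarrow}_i-p^\downarrow_i|=\sum_i\chi(\widehat p^{\,\downarrow}_i)-\sum_i\chi(p^\downarrow_i)=\int e^{-v}\chi(e^v)\,d(F_{\widehat p}-F_p)(v)\le2\int|F_{\widehat p}-F_p|,$$
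since $v\mapsto e^{-v}\chi(e^v)$ is 2-Lipschitz. $\square$

## B Additional technical results

### B.1 Approximation in total variation

The approximation below is a variant of the binomially smoothed Good–Toulmin series of Orlitsky et al. (2016). Its error is measured in total variation, as Lemma A.2 requires.

**Lemma B.1.** *For every real $r\ge1$ and integer $\ell\ge1$, there is a function $P_{r,\ell}(y)=e^{-y}\sum_{j<\ell}\zeta(j)y^j/j!$, with $|\zeta(j)|\le3^\ell$, such that*
$$\int_0^\infty\Big|\frac d{dy}\big\{e^{-ry}-P_{r,\ell}(y)\big\}\Big|\,dy\le C(r/\ell)^2.$$

*Proof.* Consider the Laguerre functions
$$\varphi_k(y)=e^{-y}\sum_{j=0}^k\binom kj\frac{(-2y)^j}{j!}.$$
They satisfy $|\varphi_k|\le1$ and $\int_0^\infty\varphi_j\varphi_k=\delta_{jk}/2$. The usual recurrences and generating function (Szegő, 1975, Section 5.1) give
$$\varphi_k'=-\varphi_k-2\sum_{j<k}\varphi_j,\qquad2y\varphi_k'=(k+1)\varphi_{k+1}-\varphi_k-k\varphi_{k-1},\tag{B-18}$$
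and
$$e^{-ry}=(1-z)\sum_{k\ge0}z^k\varphi_k(y),\qquad z=\frac{r-1}{r+1}.$$

Let $\chi_k=\min\{1,k^2/\ell^2\}$ and $P_{r,\ell}=(1-z)\sum_{k<\ell}(1-\chi_k)z^k\varphi_k$. The bound on $\zeta$ follows from $\binom kj2^j\le3^k$. The error is $H=\sum_ke_k\varphi_k$, where $e_k=(1-z)z^k\chi_k$.

Put $\eta=(r/\ell)^2$. We have $z\le e^{-1/r}$, $1-z\le2/r$ and $|\chi_{k+1}-\chi_k|\le(2k+1)/\ell^2$. Therefore
$$e_k\le C\eta r^{-1}e^{-k/(2r)},$$
$$|e_{k+1}-e_k|\le(1-z)z^k\big\{|\chi_{k+1}-\chi_k|+(1-z)\chi_{k+1}\big\}\le C\eta r^{-2}e^{-k/(2r)}.$$
The geometric decay justifies differentiating term by term. By (B-18), the coefficients of $\varphi_k$ in $H'$ and in $2yH'$ are, respectively,
$$-e_k-2\sum_{j>k}e_j\qquad\text{and}\qquad k(e_{k-1}-e_{k+1})-e_k-e_{k+1}.$$
In absolute value, they are at most $C\eta e^{-k/(2r)}$ and $C\eta r^{-1}(1+k/r)e^{-k/(2r)}$. Orthogonality gives $\int H'^2\le C\eta^2r$ and $\int y^2H'^2\le C\eta^2/r$. Applying the Cauchy–Schwarz inequality on $[0,1/r]$ and on $[1/r,\infty)$, we conclude that
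$$\int_0^\infty|H'|\le\Big(\frac1r\int H'^2\Big)^{1/2}+\Big(r\int y^2H'^2\Big)^{1/2}\le C\eta.\qquad\square$$

### B.2 The variance of symmetrized products

**Lemma B.2.** *Let $\xi_1,\dots,\xi_w$ be independent signs with means $a_j\in(0,1]$, and let $2\le\tau<w$. Let $U_T$ be the average of $\prod_{j\in A}\xi_j$ over subsets $A$ of size $T$. Put $v=\sum_j(1-a_j^2)$, $\varepsilon=\tau/w$ and $b=\{1-(1-\varepsilon)(v-1)_+/w\}^{1/2}$. Then*
$${\rm var}\Big(w\sum_{T=1}^{\tau-1}U_T\Big)\le v\Big(\sum_{T=1}^{\tau-1}Tb^{T-1}\Big)^2.$$

*Proof.* The statistic is affine in $\xi_j$, with coefficient $W_j=\sum_{T=1}^{\tau-1}TU^{(j)}_{T-1}$. Here $U^{(j)}_k$ is the corresponding average over the other $w-1$ signs, and $U_0^{(j)}=1$. By the Efron–Stein inequality, the variance is at most $\sum_j(1-a_j^2)EW_j^2$. It suffices to prove that
$$E\,U^{(j)}_kU^{(j)}_{k'}\le b^{k+k'}\qquad\text{for }0\le k\le k'\le\tau-2.$$

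Let $A$ and $A'$ be independent uniform subsets of the other indices, of sizes $k$ and $k'$. The left side equals $E\prod_{i\in A\triangle A'}a_i$. Given $H=|A\cap A'|$, the symmetric difference is a uniform subset of size $k+k'-2H$. Let $\bar a$ be the average of the $a_i$, $i\ne j$. Maclaurin's inequality bounds the expectation by $E\,\bar a^{\,k+k'-2H}$.

The variable $H$ is hypergeometric, with $k$ draws and success proportion $k'/(w-1)\le\varepsilon$. By Hoeffding (1963, Theorem 4), sampling with replacement can only increase the expectation of a convex function of $H$. Hence
$$E\,\bar a^{\,k+k'-2H}\le\bar a^{\,k'-k}\{\varepsilon+(1-\varepsilon)\bar a^2\}^k\le\{1-(1-\varepsilon)(1-\bar a^2)\}^{(k+k')/2}.$$
Finally, Jensen's inequality gives
$$1-\bar a^2\ge\frac1{w-1}\sum_{i\ne j}(1-a_i^2)\ge\frac{(v-1)_+}w,$$
so the last bound is at most $b^{k+k'}$. $\square$
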